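# Optimal hierarchies of kernels, self-similar noise and ellipsoids

Claude

*Autonomous unpublished manuscript*

**Summary.** Berlinet (1993) attached to a density $K_0$ a hierarchy of higher order kernels and showed, for two criteria, that optimality passes from $K_0$ to the whole hierarchy. We study how far this inheritance extends when the criterion is the variance under a stationary noise. The main theorem concerns windows in $\mathbb R^d$ that are star-shaped with respect to a ball, and spectral densities that vary smoothly and regularly at infinity with a positive analytic angular profile. A whole hierarchy is then optimal in exactly two cases. Either the noise is white and $K_0$ is uniform, or the noise is self-similar, the window is an ellipsoid and $K_0$ is an affine image of $(1-|x|^2)_+^s$, where $2s>-2$ is the degree of the spectral density. The noise is identified within the window and up to an additive constant in its covariance. On an interval, or on a ball with isotropic noise, nondegeneracy replaces the regularity assumption and three levels of the hierarchy force the same conclusion. We also characterize ellipsoids by the action of a single analytic even singular integral on polynomials.

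*Mathematics Subject Classification:* 62G05, 62M10, 42C05, 42B20

## 1 Introduction

The problem is easiest to describe on an interval. A function $f$ is observed on $]-1,1[$ with additive stationary noise, and $f^{(m)}(0)$ is estimated by integrating the observations against a kernel $K$. Let $V_r$ be the space of polynomials of degree at most $r$. The estimate is unbiased on $V_r$ when

$$\int Q(x)K(x)\,dx=Q^{(m)}(0)\qquad\text{for all }Q\in V_r. \tag{1.1}$$

If $\sigma$ is the spectral measure of the noise, its variance is

$$\int|\hat K(\xi)|^2\,\sigma(d\xi). \tag{1.2}$$

Given a density $K_0$ on the interval, exactly one product $PK_0$ with $P\in V_r$ satisfies (1.1). As $r$ and $m$ vary, these products form the hierarchy of $K_0$ introduced by Berlinet (1993). They are the kernels of least squares polynomial fitting with weight $K_0$.

Berlinet proposed hierarchies as a method of optimization: find the best kernel of lowest order, and let its hierarchy supply the others. He carried this out for the variance $\int K^2$, obtaining the Legendre hierarchy and, when the leading bias is prescribed, the Epanechnikov hierarchy. Two questions remain, and both make sense for a window $\Omega\subset\mathbb R^d$.

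- For which criteria (1.2) do the optimal kernels form a hierarchy?
- Which windows and which densities $K_0$ can occur?

Theorem 5 answers both when $\Omega$ is star-shaped with respect to a ball, which includes all convex windows, and $\sigma$ satisfies the high frequency condition (R) of Sect. 2.3. This condition holds for white, fractional and Matérn noises, with or without geometric anisotropy, and for their finite sums. Apart from white noise with a uniform weight, a hierarchy is optimal if and only if:

- within the window, and up to a constant in the covariance, the noise has a homogeneous spectral density of some degree $2s>-2$;
- the window is an ellipsoid $\{q<1\}$, where $q(x)=|A(x-x_0)|^2$;
- $K_0$ is proportional to $(1-q)_+^s$.

No symmetry of the window and no smoothness of $K_0$ is assumed. The anisotropy of the noise is unrelated to that of the ellipsoid.

Earlier work mainly provides examples. The kernels of Müller (1984), which minimize $\int(K^{(s)})^2$, correspond to integer $s$. Related radial hierarchies for mode estimation are studied by Yamasaki and Tanaka (2023). In discrete time, Luati and Proietti (2011) give conditions for weighted and generalized least squares to agree, and derive the Epanechnikov and Henderson weights from noninvertible moving averages. For best linear unbiased estimation in continuous time, see Dette et al. (2019).

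In analysis, the identities behind the sufficiency part are classical. They are due to Pólya and Szegő (1931) for Riesz kernels on an interval, to Eshelby (1961) for elastic ellipsoids, and to Dyda et al. (2017) for the fractional Laplacian on a ball. We reprove what we need in Theorem 1 and claim no novelty for it.

Our contribution is the converse. The closest converses known to us concern Eshelby's conjecture (Kang and Milton 2008; Liu 2008). There the operator and the uniform weight are given, and only the domain is unknown. A single polynomial load does not in general force an ellipsoid (Yuan et al. 2022). Here the operator, the weight and the domain are all unknown, and all polynomials are used.

The proof starts from one observation. Optimality means that $P\mapsto C*(PK_0)$ does not raise degrees on $\Omega$, where $C$ is the covariance. This property passes from $C$ to each $\partial_i(x_jC)$, so it is invariant under infinitesimal linear deformations of the noise, *with the window held fixed*. Dilations give self-similarity. The other deformations then determine the window, in most cases by reduction to the marginals of $K_0$.

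Section 2 contains the definitions and Sect. 3 the examples. Section 4 treats intervals and balls. The classification is proved in Sect. 5. Section 6 gives applications, including a converse to Berlinet's second optimality theorem.

## 2 Definition of optimal hierarchies

Functions are real unless stated otherwise, and $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $V_r$ refers to total degree. The letters $M,N$ denote constants that may change.

A *window* $\Omega$ is a bounded connected open subset of $\mathbb R^d$. A *kernel* is an integrable function vanishing almost everywhere outside $\Omega$. A *basic kernel* is a kernel $K_0$ that is a probability density with support $\overline\Omega$. *Test functions* are elements of $C_c^\infty(\Omega)$.

### 2.1 Criteria

A *spectral measure* is an even positive measure $\sigma$ on $\mathbb R^d\setminus\{0\}$ with $\int|\xi|^2(1+|\xi|)^{-N}d\sigma<\infty$ for some $N$. This allows generalized noises and noises with stationary increments. Put

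$$W(u,v)=\int\Big[\operatorname{Re}\big(\hat u\,\overline{\hat v}\big)-\hat u(0)\hat v(0)\mathbb 1_{|\xi|\le1}\Big]d\sigma,\qquad W(u)=W(u,u).$$

The subtracted term ensures convergence at the origin. It has no effect on our minimization problems, in which $\int K$ is always prescribed. We say that $u$ has *finite variance* if $W(u)<\infty$.

The *covariance* is the even distribution $C$ defined by

$$\langle C,\phi\rangle=\int\big[\operatorname{Re}\hat\phi-\hat\phi(0)\mathbb 1_{|\xi|\le1}\big]d\sigma .$$

Thus $W(u,\phi)=\langle C*u,\phi\rangle$ for a kernel $u$ and a test function $\phi$, and this depends only on the restriction of $C$ to $\Omega-\Omega$. Two spectral measures are *equivalent on* $\Omega$ if their covariances differ by a constant on $\Omega-\Omega$.

We call $\sigma$ *self-similar of index* $s$ if it has density $|\xi|^{2s}\psi(\xi/|\xi|)$, where $2s+d+2>0$ and $\psi$ is even, positive and real analytic on $\mathbb S$. It is *white* if this density is constant.

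### 2.2 Hierarchies

For a multi-index $m$ with $|m|\le r$, let $K_r^{(m)}$ be the element of $V_rK_0$ satisfying (1.1), with $Q^{(m)}=\partial^mQ$. These kernels form a basis of $V_rK_0$, which we call *level* $r$ of the hierarchy.

Level $r$ is *optimal* if each $K_r^{(m)}$ has finite variance and minimizes $W$ among the kernels satisfying (1.1). The hierarchy is *optimal* if every level is.

Let $\mathcal N_r$ be the space of kernels of finite variance whose moments of degree at most $r$ vanish. Expanding $W(K+tg)$ shows that level $r$ is optimal if and only if

$$W(PK_0)<\infty\quad\text{and}\quad W(PK_0,g)=0\qquad(P\in V_r,\ g\in\mathcal N_r). \tag{2.1}$$

In particular, the position of the origin is immaterial.

**Lemma 1** *Let $u$ be a kernel. Then $W(u,g)=0$ for every test function $g\in\mathcal N_r$ if and only if $C*u$ coincides on $\Omega$ with an element of $V_r$.*

*Proof.* A linear form vanishes on the common null space of finitely many linear forms exactly when it is a linear combination of them. Apply this to $C*u$ and the moments. □

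An optimal hierarchy therefore has the *polynomial property*

$$C*(PK_0)\in V_r\ \text{ on }\Omega\qquad(r\ge0,\ P\in V_r). \tag{2.2}$$

**Lemma 2** *If a distribution $D$ satisfies $D*(PK_0)=0$ on $\Omega$ for every polynomial $P$, then $D=0$ on $\Omega-\Omega$.*

*Proof.* For a test function $\phi$, the smooth function $y\mapsto\langle D,\phi(\cdot+y)\rangle$ is orthogonal to all polynomials in $L^2(K_0)$. Hence it vanishes on the support of $K_0$. So $D=0$ on $\Omega-y$ for every $y\in\Omega$. □

### 2.3 Regular criteria and star-shaped windows

We call $\sigma$ *regular* if the following holds.

**(R)** Outside a bounded set, $\sigma$ has a positive $C^1$ density, also written $\sigma$. There are a real number $s$ and a positive real analytic function $\psi$ on $\mathbb S$ such that, uniformly in $\theta\in\mathbb S$,

$$\lambda\frac{\partial}{\partial\lambda}\log\sigma(\lambda\theta)\to2s,\qquad\frac{\sigma(\lambda\theta)}{\sigma(\lambda e_1)}\to\psi(\theta)\qquad(\lambda\to\infty).$$

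We then write $\sigma_\infty(\xi)=|\xi|^{2s}\psi(\xi/|\xi|)$. When $\sigma_\infty$ is a spectral measure, $C_\infty$ denotes its covariance.

Let $\omega$ be a positive even $C^1$ function on $\mathbb R^d$ equal to $\sigma$ outside a bounded set, and put $\ell(\lambda)=\omega(\lambda e_1)$. By (R), $|\xi\cdot\nabla\omega|\le N\omega$, and $\omega(\xi)$ is comparable with both $\ell(|\xi|)$ and $\ell(1+|\xi|)$. Consequently

$$\omega(\xi+\eta)\le M(1+|\eta|)^N\omega(\xi),\qquad \frac{\omega(\lambda\xi)}{\ell(\lambda)}\le M\big(|\xi|^N+|\xi|^{-N}\big). \tag{2.3}$$

Since $\sigma-\omega$ has bounded support, there is a smooth even function $S$ with

$$W(u,v)=\int\omega\,\hat u\,\overline{\hat v}\,d\xi+\iint S(x-y)u(x)v(y)\,dx\,dy. \tag{2.4}$$

Put $\|u\|_\omega^2=\int\omega|\hat u|^2$. A kernel has finite variance exactly when $\|u\|_\omega<\infty$. The form $W$ and all moments are continuous for the norm $\|u\|=\|u\|_\omega+\|u\|_{L^1}$. Minkowski's inequality and (2.3) give

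$$\|\chi u\|\le M\|u\|\int(1+|\eta|)^N|\hat\chi(\eta)|\,d\eta\qquad\big(\chi\in C_c^\infty(\mathbb R^d)\big). \tag{2.5}$$

We call $\Omega$ *star-shaped* if it is star-shaped with respect to every point of some ball. We take this ball to be $\{|b|<2\rho\}$. Then $(1-t)x+tb\in\Omega$ whenever $x\in\overline\Omega$, $|b|<2\rho$ and $0<t\le1$. In particular $\Omega$ is the interior of $\overline\Omega$.

Cover $\overline\Omega$ by finitely many open balls of radius $\rho$ with centres $x_i$, and let $(\chi_i)$ be a smooth partition of unity on $\overline\Omega$ subordinate to them. Put

$$\Gamma_i=\{te:\ 0<t\le1,\ |e+x_i|<\rho\},\qquad\tau_hu=u(\cdot-h).$$

Writing $x+te=(1-t)x+t(x+e)$, we see that for every kernel $u$,

$$\tau_h(\chi_iu)\ \text{ has compact support in }\Omega\quad\text{when }h\in\Gamma_i. \tag{2.6}$$

**Lemma 3** *Let $\sigma$ be regular and $\Omega$ star-shaped. Test functions are $\|\cdot\|$-dense among kernels of finite variance. If $u$ has finite variance and $C*u\in V_r$ on $\Omega$, then $W(u,g)=0$ for all $g\in\mathcal N_r$. Hence the hierarchy is optimal if and only if $K_0$ has finite variance and (2.2) holds.*

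*Proof.* To approximate $g=\sum\chi_ig$, translate each term by a small $h\in\Gamma_i$ and mollify. If $C*u=p$ on $\Omega$, the identity $W(u,g)=\int pg$ then extends from test functions to all $g$ of finite variance. Finally, by (2.5), every $PK_0$ has finite variance when $K_0$ has. □

## 3 A family of optimal hierarchies

Let $E_n$ be the orthogonal complement of $V_{n-1}$ in $V_n\subset L^2(K_0)$, with $E_0=V_0$. Ellipsoids are written $\{q<1\}$, where $q(x)=|A(x-x_0)|^2$ and $A$ is invertible.

**Theorem 1** *Let $\sigma$ be self-similar of index $s>-1$, let $\Omega=\{q<1\}$ be an ellipsoid, and let $K_0$ be proportional to $(1-q)^s$ on $\Omega$. Then the hierarchy of $K_0$ is optimal.*

*Proof.* After an affine change of variables, $\Omega$ is the unit ball. Put $\nu=s+(d-1)/2$ and $\mu=s+d/2$.

Let $P\in E_n$ and $\theta\in\mathbb S$. Integration over the hyperplanes $\theta\cdot x=t$ shows that the marginal of $PK_0$ is $(1-t^2)_+^\nu$ times a polynomial of degree at most $n$. Its moments of degree less than $n$ vanish. By Rodrigues' formula it is a multiple of the $n$th derivative of $(1-t^2)_+^{n+\nu}$. Poisson's integral for Bessel functions gives

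$$\widehat{PK_0}(t\theta)=i^nc_P(\theta)\,t^{-\mu}J_{n+\mu}(t)\qquad(t>0),$$

with $c_P$ real and bounded. In polar coordinates $d\sigma=t^{2\mu-1}\psi(\theta)\,dt\,d\theta$, so $PK_0$ has finite variance.

Let $Q\in E_k$ with $k\ne n$. If $n-k$ is odd, the integrand of $W(PK_0,QK_0)$ vanishes. If $n-k$ is even, we use

$$\int_0^\infty J_\alpha(t)J_\beta(t)\frac{dt}t=\frac2\pi\,\frac{\sin(\pi(\alpha-\beta)/2)}{\alpha^2-\beta^2}\qquad(\alpha+\beta>0,\ \alpha\neq\beta)$$

(Watson 1944, §13.41). In both cases $W(PK_0,QK_0)=0$.

For a test function $\phi$, the function $\phi/K_0$, extended by zero, is smooth. It can be approximated by polynomials, together with any finite number of derivatives, on a larger ball. By (2.5) and Lemma 3, every $g\in\mathcal N_r$ is thus a limit of kernels $Q_jK_0$. The projection of $Q_j$ on $V_r$ tends to zero, so we may take $Q_j\perp V_r$. This gives (2.1). □

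## 4 Hierarchies on intervals and balls

In this section $\sigma$ need not be regular, or even have a density. We assume that it is *isotropic*, that is, invariant under orthogonal maps. For $d=1$ this is no restriction.

We call such a measure *nondegenerate* if the set of radii $|\xi|$ of points in its support has a finite accumulation point. Since Fourier transforms of kernels are entire, this implies $W(g)>0$ for every nonzero $g\in\mathcal N_0$.

**Theorem 2** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge1$, and let $\sigma$ be isotropic and nondegenerate. Suppose that levels $0$, $1$ and $2$ are optimal. Then there are $s>-1$ and $c>0$ such that $K_0$ is proportional to $(1-|x|^2)_+^s$ and $\sigma$ is equivalent on $\Omega$ to $c|\xi|^{2s}$.*

*Proof.* The minimizer at level $0$ is unique, so $K_0(x)=k(|x|)$ is radial. Define the kernel

$$G(x)=-\int_{|x|}^1tk(t)\,dt\qquad(|x|<1).$$

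Its distributional gradient is $xK_0$, so $G$ has finite variance.

If $g\in\mathcal N_0$ is radial, its Newtonian potential $Ug$, normalized by $\Delta Ug=g$, vanishes outside $\Omega$. Both $Ug$ and $\partial_jUg$ are kernels of finite variance. Taking Fourier transforms gives

$$W(G,g)=-\sum_jW(x_jK_0,\partial_jUg). \tag{4.1}$$

*The basic kernel.* Let $Q\in V_2$ be the unique polynomial for which $g=G-QK_0\in\mathcal N_2$. Both $Q$ and $g$ are radial. We have $\int Ug=(2d)^{-1}\int|x|^2g=0$, and hence $\partial_jUg\in\mathcal N_1$.

Optimality at level $1$ and (4.1) give $W(G,g)=0$. Optimality at level $2$ gives $W(QK_0,g)=0$. Thus $W(g)=0$, and

$$G=QK_0 .$$

This is Pearson's equation. As a function of $t=|x|$, $G$ is negative on $]0,1[$, tends to zero at $1$, and satisfies $G'/G=t/Q$ almost everywhere. Therefore $Q$ vanishes at $t=1$, and $Q=-(1-t^2)/(2s+2)$ for some $s>-1$. Writing $w_n=(1-|x|^2)_+^{s+n}$, we find that $G$ is proportional to $w_1$ and $K_0$ to $w_0$.

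*The noise.* Let $W_s$ and $C_s$ be the form and the covariance of $|\xi|^{2s}$. Let $\mathcal E$ be the space of kernels with finite variance for both $W$ and $W_s$. On $\mathcal E$ put

$$B(u,v)=W(u,v)-cW_s(u,v)-b\int u\int v,$$

where $c=W(x_1K_0)/W_s(x_1K_0)>0$ and $b$ is chosen so that $B(K_0,K_0)=0$. Let $\mathcal R$ be the set of $u\in\mathcal E$ with $B(u,\cdot)=0$.

By isotropy, $B$ vanishes on $V_1K_0\times V_1K_0$. Level $1$ is optimal for both forms, by the hypothesis and Theorem 1. Hence $V_1K_0\subset\mathcal R$.

Average the second argument of $B$ over the orthogonal group and subtract a multiple of $K_0$. This shows that a radial $u\in\mathcal E$ lies in $\mathcal R$ as soon as $B(u,g)=0$ for all radial $g\in\mathcal E$ of integral zero. Since (4.1) holds also for $B$, we get $w_1\in\mathcal R$.

For $n\ge2$, $\Delta w_n$ is a linear combination of $w_{n-1}$ and $w_{n-2}$. By induction, $w_n\in\mathcal E$ and $B(w_n,g)=B(\Delta w_n,Ug)=0$. So every $w_n$ lies in $\mathcal R$.

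Put $D=C-cC_s-b$. Then $D*\partial^\alpha w_n=0$ on $\Omega$ for all $\alpha$ and $n$. The span of the distributions $\partial^\alpha w_n$ is stable under multiplication by $x_j$, because $x_jw_n$ is a multiple of $\partial_jw_{n+1}$. It therefore contains every $PK_0$, and Lemma 2 gives $D=0$ on $\Omega-\Omega$. □

*Remark.* Let $g$ be a test function of integral zero, and put $g_\lambda(x)=\lambda^dg(\lambda x)$. For self-similar noise of index $s$,

$$W(g_\lambda)=\lambda^{d+2s}W(g)\qquad(\lambda\ge1). \tag{4.2}$$

Equivalent self-similar noises therefore have the same index.

## 5 Classification of optimal hierarchies

### 5.1 Self-similarity of the noise

**Lemma 4** *Let $\sigma$ be regular and $\Omega$ star-shaped. Suppose that (4.2) holds, with the number $s$ of (R), for every test function $g$ of integral zero. Then $2s+d+2>0$, and there is $c>0$ such that $\sigma/\sigma_\infty\to c$ at infinity and $\sigma$ is equivalent on $\Omega$ to $c\sigma_\infty$.*

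*Proof.* We have $W(g_\lambda)=\int|\hat g(\xi/\lambda)|^2d\sigma$. First take $g\ne0$ with $\hat g(\xi)=O(|\xi|^k)$ at the origin, $k$ large. A fixed bounded set of frequencies contributes $O(\lambda^{-2k})$, whereas $\ell(\lambda)\ge\lambda^{-N}/M$. By (R), (2.3) and dominated convergence,

$$\frac{W(g_\lambda)}{\lambda^d\ell(\lambda)}\to\int\sigma_\infty|\hat g|^2\in\ ]0,\infty[ .$$

Comparison with (4.2) shows that $\lambda^{-2s}\ell(\lambda)$ has a finite positive limit $c$. Hence $\sigma/\sigma_\infty\to c$.

Now let $g$ be any test function of integral zero. Fatou's lemma and (4.2) give $c\int\sigma_\infty|\hat g|^2\le W(g)$. Choosing $g$ with a nonzero first moment shows that $2s+d+2>0$.

Bounded frequencies then contribute $O(\lambda^{-2-d-2s})=o(1)$ to $\lambda^{-d-2s}W(g_\lambda)$. On the remaining frequencies $\sigma\le M\sigma_\infty$, so dominated convergence gives $W(g)=c\int\sigma_\infty|\hat g|^2$.

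Polarize this identity and apply it to first derivatives of test functions. All second derivatives of $C-cC_\infty$ vanish on the connected set $\Omega-\Omega$. Being even, $C-cC_\infty$ is constant there. □

The next lemma gains half a derivative by comparing a minimizer with displaced copies of itself, in the manner of Savaré (1998).

**Lemma 5** *Let $\sigma$ be regular and $\Omega$ star-shaped, and let level $0$ be optimal. For every $\chi\in C_c^\infty(\mathbb R^d)$ there is $M$ such that*

$$\int_{|\xi|\ge\lambda}\omega\,|\widehat{\chi K_0}|^2\le\frac M{1+\lambda}\qquad(\lambda\ge0). \tag{5.1}$$

*Proof.* Let $X$ have density $K_0$. For $0<t\le1/2$ and $|b|<2\rho$, the density $K^{t,b}$ of $(1-t)X+tb$ is a kernel. From (2.4) and $|\xi\cdot\nabla\omega|\le N\omega$ we obtain $W(K^{t,b})\le W(K_0)+Mt$. By (2.1),

$$W(K^{t,b}-K_0)=W(K^{t,b})-W(K_0)\le Mt.$$

The triangle inequality for $W^{1/2}$ on $\mathcal N_0$ gives

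$$\int|\hat K_0((1-t)\xi)|^2\,|e^{-itb\cdot\xi}-1|^2\,d\sigma=W(K^{t,b}-K^{t,0})\le4Mt.$$

The average of $|e^{-itb\cdot\xi}-1|^2$ over $b$ is bounded below by a positive constant when $|\xi|\ge1/t$. Taking $t=1/\lambda$ and changing variables proves the bound (5.1) for $K_0$ itself.

For $\chi K_0$, apply Minkowski's inequality to $\hat\chi*\hat K_0$, using (2.3) and the inequality $1+\lambda\le(1+|\eta|)\big(1+(\lambda-|\eta|)_+\big)$. □

**Theorem 3** *Let $\sigma$ be regular and $\Omega$ star-shaped. If the hierarchy of $K_0$ is optimal, then the conclusions of Lemma 4 hold.*

*Proof.* We measure the failure of self-similarity by

$$\tilde C=\sum_j\partial_j(x_jC)+2sC .$$

Since $(x_jC)*u=x_j(C*u)-C*(x_ju)$, property (2.2) at levels $r$ and $r+1$ shows that

$$\tilde C*(PK_0)=TP\ \text{ on }\Omega,\qquad\text{with }TP\in V_r\text{ for }P\in V_r. \tag{5.2}$$

Let $\tilde W$ be the form (2.4) with $\omega$ and $S$ replaced by

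$$\tilde\omega=2s\omega-\xi\cdot\nabla\omega,\qquad\tilde S=\sum_j\partial_j(x_jS)+2sS.$$

It is symmetric and translation invariant, and $\tilde W(u,\phi)=\langle\tilde C*u,\phi\rangle$ for test functions $\phi$. By (R), $\tilde\omega/\omega\to0$ at infinity.

We claim that, for all polynomials $P$ and $Q$,

$$\int Q\,\nabla(TP)\,K_0=-\int P\,\nabla(TQ)\,K_0. \tag{5.3}$$

For $C$ itself such an integration by parts has a boundary term, as in the Pohozaev identity of Ros-Oton and Serra (2014). We show that none arises for $\tilde C$.

Put $u=PK_0$, $v=QK_0$, $v_i=\chi_iv$, and

$$F_i(h)=\tilde W(u,\tau_hv_i)-\int(TP)(x+h)\,v_i(x)\,dx .$$

The function $F_i$ is continuous. By (2.6), (5.2) and mollification, it vanishes on $\Gamma_i$.

Uniformly for bounded $h$ and $a$,

$$|F_i(h)-2F_i(h+a)+F_i(h+2a)|\le\int|\tilde\omega|\,|\hat u|\,|\hat v_i|\min(4,|a|^2|\xi|^2)\,d\xi+M|a|^2 .$$

By Lemma 5 and the Cauchy–Schwarz inequality, the shell $2^k\le|\xi|<2^{k+1}$, $k\ge0$, contributes at most $\varepsilon_k2^{-k}\min(1,4^k|a|^2)$, where $\varepsilon_k\to0$. The unit ball contributes $O(|a|^2)$. The second difference is therefore $o(|a|)$ as $a\to0$.

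For small $h\ne0$ take $a=-2|h|x_i/\rho$. Both $h+a$ and $h+2a$ lie in $\Gamma_i$, so $F_i(h)=o(|h|)$. Summing over $i$,

$$\tilde W(u,\tau_hv)=\int(TP)\,v+h\cdot\int\nabla(TP)\,v+o(|h|).$$

The same holds with $P$ and $Q$ exchanged. Since $\tilde W(u,\tau_hv)=\tilde W(v,\tau_{-h}u)$, comparison of the linear terms proves (5.3).

Now take $P\in E_n$ and $Q=\partial_j(TP)$, which has degree less than $n$. By (5.2) and orthogonality, the right side of (5.3) is zero. Its $j$th component reads $\int Q^2K_0=0$. Hence $(\partial_j\tilde C)*(PK_0)=0$ on $\Omega$ for every polynomial $P$. By Lemma 2, $\tilde C$ is constant on $\Omega-\Omega$.

Finally, let $g$ be a test function of integral zero, and let $\gamma_\lambda$ be the convolution of $g_\lambda$ with its reflection. For $\lambda\ge1$ it has integral zero and support in $\Omega-\Omega$. Moreover $\lambda\partial_\lambda\gamma_\lambda=(d+x\cdot\nabla)\gamma_\lambda$. Thus

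$$\lambda\partial_\lambda W(g_\lambda)=\langle(d+2s)C-\tilde C,\gamma_\lambda\rangle=(d+2s)W(g_\lambda).$$

This gives (4.2), and Lemma 4 applies. □

### 5.2 Shape of the window

In the next theorem the window is an arbitrary bounded connected open set.

**Theorem 4** *Let $d\ge2$, and let $\sigma$ be self-similar of index $s$ and not white. Suppose that $K_0$ has finite variance and satisfies (2.2). Then $s>-1$, and there is an ellipsoid $\{q<1\}$ such that $K_0$ is almost everywhere proportional to $(1-q)^s\mathbb 1_{\{q<1\}}$.*

*Proof.* Identify a function on $\mathbb S$ with its homogeneous extension of degree $2s$. Let $\mathcal F$ be the span of the functions

$$F=\operatorname{Re}\big(\widehat{PK_0}\,\overline{\hat g}\big),\qquad r\ge0,\quad P\in V_r,\quad g\in\mathcal N_r\text{ a test function}.$$

Each $F$ is smooth, even, rapidly decreasing, and $O(|\xi|^2)$ at the origin.

Let $\mathcal A$ be the space of even continuous complex functions $\varphi$ on $\mathbb S$ such that $\int\varphi F\,d\xi=0$ for all $F\in\mathcal F$. It is closed under uniform convergence. By Lemma 1 it contains $\sigma$.

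*Step 1: linear deformations.* For a kernel $u$ and a test function $g$,

$$\xi_i\partial_j\big(\hat u\,\overline{\hat g}\big)=\widehat{x_ju}\;\overline{\widehat{\partial_ig}}-\hat u\;\overline{\widehat{\partial_i(x_jg)}} .$$

If $g\in\mathcal N_r$, then $\partial_ig\in\mathcal N_{r+1}$ and $\partial_i(x_jg)\in\mathcal N_r$. So $\xi_i\partial_j$ preserves $\mathcal F$. Integration by parts shows that it also preserves the smooth elements of $\mathcal A$. There is no boundary term at the origin because $2s+d+2>0$.

For $F\in\mathcal F$ put

$$f(\theta)=\int_0^\infty t^{2s+d-1}F(t\theta)\,dt,\qquad\Phi(A)=\int_{\mathbb S}\sigma(A\theta)f(\theta)\,d\theta .$$

The function $f$ is even and continuous. The function $\Phi$ is real analytic on the connected group of matrices with positive determinant.

For any matrix $L$, the $k$th derivative of $\sigma(e^{tL}\xi)$ at $t=0$ is $(L\xi\cdot\nabla)^k\sigma$, which belongs to $\mathcal A$. So all derivatives of $\Phi(e^{tL})$ vanish at $t=0$. By analyticity $\Phi$ vanishes near the identity, and hence everywhere.

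Thus $\mathcal A$ contains the closed complex span $\mathcal M$ of the functions $\sigma\circ A$, $\det A>0$.

*Step 2: the space $\mathcal M$.* This space is stable under rotations and conjugation. Its smooth elements are stable under $\xi_i\partial_j$, since difference quotients converge uniformly. If an element of $\mathcal M$ has a nonzero component among the spherical harmonics of some degree, rotation invariance (with conjugation when $d=2$) implies that $\mathcal M$ contains all harmonics of that degree.

Put $z=\xi_1+i\xi_2$ and $Y_k=z^{2k}|\xi|^{2s-2k}$. On $\mathbb S$ this is a harmonic of degree $2k$. Averaging $\sigma$ over rotations gives $Y_0\in\mathcal M$. Also

$$z(\partial_1+i\partial_2)Y_k=2(s-k)Y_{k+1}. \tag{5.4}$$

If $s\notin\{0,1,2,\dots\}$, it follows that $\mathcal M$ contains all even harmonics.

If $s=0$, then $\psi$ is not constant, so $Y_k\in\mathcal M$ for some $k\ge1$. Formula (5.4) gives all higher even degrees. On $\mathbb S$ we have

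$$\bar z(\partial_1-i\partial_2)Y_k=2k|z|^2(2-|z|^2)\,z^{2k-2}.$$

This is not orthogonal to $Y_{k-1}$, so the lower even degrees follow too.

In these two cases $\mathcal M$ consists of all even continuous functions. If $s$ is a positive integer, (5.4) shows that $\mathcal M$ contains all homogeneous polynomials of degree $2s$.

*Step 3: $s$ is not a positive integer.* Now $f=0$ for every $F\in\mathcal F$. Put $\nu=s+(d-1)/2>-3/2$. For every $\theta\in\mathbb S$, every $P\in V_r$ and every test function $g\in\mathcal N_r$,

$$\int_{\mathbb R}|t|^{2\nu}\operatorname{Re}\big(\widehat{PK_0}(t\theta)\,\overline{\hat g(t\theta)}\big)\,dt=0. \tag{5.5}$$

Let $X$ have density $K_0$. The density $k_\theta$ of $\theta\cdot X$ is a basic kernel on the interval $I_\theta=\theta\cdot\Omega$. By polar coordinates, it has finite variance for $|t|^{2\nu}dt$ for almost every $\theta$.

A test function on $I_\theta$ whose moments vanish up to degree $r$ has the form $\phi_1^{(r+1)}$, with $\phi_1\in C_c^\infty(I_\theta)$. By a partition of unity, $\phi_1$ is the marginal of some $\phi\in C_c^\infty(\Omega)$. Use (5.5) with $g=(\theta\cdot\nabla)^{r+1}\phi$ and with $P$ a polynomial in $\theta\cdot x$. Lemmas 1 and 3 then show that, for almost every $\theta$, the hierarchy of $k_\theta$ is optimal for $|t|^{2\nu}dt$.

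By Theorem 2 and the remark following it, $\nu>-1$ and $k_\theta$ is an affine image of the density proportional to $(1-t^2)_+^\nu$. That density has variance $1/(2\nu+3)$.

Let $\Sigma$ be the covariance matrix of $X$, and put

$$Z=\big((2\nu+3)\Sigma\big)^{-1/2}(X-\mathbb EX).$$

For almost every $\theta$, and then for every $\theta$ by continuity, $\theta\cdot Z$ has density proportional to $(1-t^2)_+^\nu$. Hence $|Z|\le1$. Since $Z$ has a density,

$$\frac d{2s+d+2}=\mathbb E|Z|^2<1,$$

so $s>-1$. The density proportional to $(1-|x|^2)_+^s$ has the same marginals as $Z$. By the Cramér–Wold theorem it is the density of $Z$.

*Step 4: $s$ is a positive integer.* Here $\xi^\alpha\in\mathcal A$ for $|\alpha|=2s$. Taking $r=0$ shows that each $\partial^\alpha K_0$ is constant on $\Omega$. Thus $K_0=p\,\mathbb 1_\Omega$ with $p\in V_{2s}$. Finite variance means that $K_0$ lies in the Sobolev space $H^s(\mathbb R^d)$.

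Fix a direction. On almost every line in that direction, $K_0$ agrees almost everywhere with a compactly supported $C^{s-1}$ function $k\ge0$ satisfying $k(k-p)=0$.

Suppose $k\ne0$, and let $[a,b]$ be the convex hull of its support. Then $k=p$ just inside both endpoints, so $p$ has zeros of order at least $s$ at $a$ and $b$. On this line, therefore, $p$ is a positive multiple of $((t-a)(b-t))^s$, and $k=p\,\mathbb 1_{[a,b]}$.

Choose an open ball $O\subset\Omega$ on which $p>0$. The third derivative of $p^{1/s}$ in every direction vanishes on $O$, so $p^{1/s}$ agrees there with some $p_2\in V_2$. In each direction, $K_0=(p_2)_+^s$ on almost every line meeting $O$. The lines meeting $O$ in countably many suitable directions cover $\mathbb R^d$, so the equality holds almost everywhere. Since $K_0$ has bounded support, $\{p_2>0\}$ is an ellipsoid. □

### 5.3 The main theorem

**Theorem 5** *Let $d\ge1$, let $\Omega$ be star-shaped with respect to a ball, and let $\sigma$ satisfy* (R). *The hierarchy of a basic kernel $K_0$ is optimal if and only if $s>-1$, $\sigma$ is equivalent on $\Omega$ to a positive multiple of $\sigma_\infty$, and one of the following holds:*

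*(a) $\sigma_\infty$ is constant and $K_0$ is uniform on $\Omega$;*

*(b) $\Omega=\{q<1\}$ is an ellipsoid and $K_0$ is proportional to $(1-q)^s$ on $\Omega$.*

*Proof.* Suppose that the hierarchy is optimal. Theorem 3 gives the equivalence, and shows that $K_0$ has finite variance for $\sigma_\infty$. Property (2.2) passes from $C$ to $C_\infty$.

If $\sigma_\infty$ is constant, then $s=0$ and (2.2) with $r=0$ gives (a). Otherwise we obtain $s>-1$ and (b). For $d\ge2$ this follows from Theorem 4, since $\Omega$ is the interior of the support of $K_0$. For $d=1$ it follows from Theorem 2 and its remark.

Conversely, the equivalence implies (4.2). By Lemma 4, $\sigma$ and $\sigma_\infty$ have the same kernels of finite variance. For $\sigma_\infty$, the kernel $K_0$ has finite variance and satisfies (2.2). This is immediate in case (a), and follows from Theorem 1 in case (b). Both facts pass to $\sigma$, and Lemma 3 concludes. □

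*Remark.* Some restriction on the noise is necessary when $d\ge2$. On the square $]-1,1[^2$, take $K_0$ proportional to $(1-x_1^2)(1-x_2^2)$ and the criterion $\int(\partial_1\partial_2K)^2$. The map $P\mapsto\partial_1^2\partial_2^2(PK_0)$ does not raise degrees, and test functions are dense by shrinking and mollifying. So the hierarchy is optimal, although the window is not an ellipse. Here the spectral density vanishes on the axes.

Analyticity of $\psi$ was needed only in Step 1 of Theorem 4. We do not know whether it can be removed, nor whether finitely many levels suffice in Theorem 5.

## 6 Applications

### 6.1 Kernels with prescribed bias

Berlinet's argument for the Epanechnikov hierarchy compares $PK_0$ with kernels having the same moments up to degree $\deg P+2$, and hence the same leading bias.

Say that a hierarchy is *optimal for prescribed bias* if, for every $r$ and every $P\in V_r$, the kernel $PK_0$ minimizes $W$ among kernels with the same moments up to degree $r+2$. We replace Berlinet's requirement of vanishing at the endpoints by

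$$\int|\xi|^2|\hat K_0|^2\,d\sigma<\infty. \tag{6.1}$$

**Theorem 6** *Let $\Omega$ and $\sigma$ be as in Theorem 5, with $s>-3/2$ if $d=1$, and let $K_0$ satisfy (6.1). The hierarchy is optimal for prescribed bias if and only if:*

- *$s>-2$;*
- *$\Omega=\{q<1\}$ is an ellipsoid and $K_0$ is proportional to $(1-q)^{s+1}$ on $\Omega$;*
- *for some $c>0$, $C-cC_\infty$ is a polynomial of degree at most two on $\Omega-\Omega$.*

*Proof.* By Lemmas 1 and 3, optimality for prescribed bias means that $C*(PK_0)\in V_{r+2}$ on $\Omega$ for all $r$ and $P\in V_r$. Equivalently, $a(\partial)C*(PK_0)\in V_r$ for every positive definite quadratic form $a$, since these forms span all quadratic forms.

The measure $a\sigma$ is regular, with $s$ replaced by $s+1$. Its covariance is $-a(\partial)C$ up to a constant. By (6.1) and Lemma 3, our condition says that the hierarchy is optimal for every $a\sigma$.

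Apply Theorem 5 to these measures. When $d\ge2$, some $a\psi$ is not constant, which excludes case (a). When $d=1$, case (a) is contained in case (b). This gives the first two conditions.

The remaining requirement is that $a(\partial)(C-cC_\infty)$ be constant on $\Omega-\Omega$ for every $a$. By Lemma 4, $c=\lim\sigma/\sigma_\infty$ does not depend on $a$. This is the third condition. Conversely, the three conditions give case (b) of Theorem 5 for every $a\sigma$. □

For white noise, Theorem 6 singles out the ellipsoidal Epanechnikov densities in every dimension.

### 6.2 Weighted least squares

Level $r$ is optimal exactly when least squares fitting with weight $K_0$ gives best linear unbiased estimates of a polynomial trend of degree $r$, among estimates defined by kernels. Theorem 5 thus describes when one weight serves for all degrees.

**Corollary 1** *On a star-shaped window in any dimension, no hierarchy is optimal for the spectral density $a+(\kappa^2+|\xi|^2)^{-\beta}$, where $a\ge0$, $\kappa>0$ and $\beta>d/2$.*

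*Proof.* Condition (R) holds. If $a>0$, then $\sigma_\infty$ is constant. Theorem 5 would make the Matérn covariance constant near the origin, which it is not.

If $a=0$, then $s=-\beta$, and $s>-1$ forces $d=1$ and $\beta<1$. The covariance would equal $b-c|x|^{2\beta-1}$ near the origin, with $c>0$. This is impossible, because it is analytic and bounded on $]0,\infty[$. □

### 6.3 A characterization of ellipsoids

Theorem 4 also gives a converse to the polynomial conservation property of ellipsoids found by Eshelby. It requires a single scalar operator and no regularity of the boundary.

**Corollary 2** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected. Let $\psi$ be an even, nonconstant, real-valued analytic function on $\mathbb S$, and let $R$ be the operator with Fourier multiplier $\psi(\xi/|\xi|)$. Then $R(P\mathbb 1_\Omega)$ coincides on $\Omega$ with a polynomial of degree at most $\deg P$, for every polynomial $P$, if and only if $\Omega$ is an ellipsoid up to a null set.*

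*Proof.* Adding a constant to $\psi$ does not affect the property, so we may assume $\psi>0$. The property is then (2.2) for the uniform density on $\Omega$, with $s=0$. Apply Theorems 4 and 1. □
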